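\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\MAB}{\mathsf{MAB}}
\newcommand{\TopK}{\mathsf{TopK}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\DeltaEff}{\Delta_{\mathrm{eff}}}

\title{The Swap: Lower Bounds for Adaptive Sampling\\ without Tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simchowitz, Jamieson and Recht proved that a learner who identifies the best of $n$ arms, all with gaps at most $\Delta$, must pull the best arm on the order of $\Delta^{-2}\log n$ times, even if the instance is known up to a permutation. We give a short proof of their main theorem, a tail bound for one-parameter exponential families, with its stated constants. The proof consists of a coupling that swaps two arms, followed by one application of the Cauchy--Schwarz inequality per arm. It needs no tilted distributions, sufficient statistics, total variation estimates, or reductions between algorithms. The bound it produces is stronger than the original, holds outside exponential families, and applies directly to every arm of a top-$k$ problem.
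\end{abstract}

\section{Introduction}

An adaptive learner faces $n$ unknown distributions $\nu=(\nu_1,\dots,\nu_n)$, called arms. It draws samples one at a time, choosing each arm in light of the earlier observations, and eventually stops to name the best arm, or the best $k$. In the fixed-confidence setting the answer may be wrong with probability at most $\delta$, and the cost is the number of samples. Change-of-measure arguments \cite{MT04,KCG16,GK16} determine this cost as $\delta\to0$. For moderate $\delta$ they can miss the price of ruling out many alternatives at once.

Simchowitz, Jamieson and Recht \cite{SJR17} quantified that price for individual arms. Their main theorem shows that, with constant probability, the best arm is pulled at least of order $\Delta^{-2}\log n$ times, where $\Delta$ is the largest gap. If all suboptimal arms are identical, a bound of this kind is easy: replace the best arm by one more copy of them, and symmetry makes each answer equally likely \cite[Lemma 3.4]{CLQ17}. If they are distinct, no such replacement produces a symmetric instance. The learner may also sample the other arms without limit, learn their identities, and locate the best arm by elimination. The proofs in \cite{SJR17} and \cite{CLQ17} spend most of their effort on this case.

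This paper shows that two observations suffice. Say that the learner \emph{wins} if it answers correctly after at most $t$ pulls of the best arm.
\begin{enumerate}
\item If the first $t$ samples of any one competitor are drawn from the best arm's distribution, the learner wins with probability at most $1/2$. This holds for \emph{every} fixed value of the first $t$ samples of the remaining arms.
\item Because this statement is uniform, it can be applied to the competitors in turn. Averaging over the true samples of one competitor lowers the learner's advantage over $1/2$ from $\varepsilon$ to at most $\varepsilon-\varepsilon^2/M$, where $M$ is the second moment of a likelihood ratio. For Gaussian arms $M\le e^{t\Delta^2}$, so little advantage remains when $e^{t\Delta^2}\ll n$.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:statements} states the theorem of \cite{SJR17} and the stronger bound that we prove, and compares our argument with earlier ones. Sections~\ref{sec:swap} and~\ref{sec:expfam} contain the entire proof. Section~\ref{sec:gauss} specializes it to Gaussian rewards, and Section~\ref{sec:conclusion} concludes. The appendices, which the main proof does not use, recover the bound of \cite{SJR17} for suboptimal arms and examine the dependence on $\delta$.

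\section{Preliminaries}\label{sec:prelim}

An instance is a tuple $\nu=(\nu_1,\dots,\nu_n)$ of distributions on $\R$, with $n\ge2$. For a permutation $\pi\in\bS_n$, the instance $\pi(\nu)$ places \emph{arm} $j$, whose distribution is $\nu_j$, at \emph{position} $\pi(j)$. An algorithm $\Alg$ sees only positions. At each step it applies a measurable rule to its past observations and an independent random seed. It then either pulls a position, receiving a fresh sample, or stops and outputs a set of positions $\widehat S$. We write $T\le\infty$ for the stopping time and $N_a(T)$ for the total number of pulls of position $a$.

\begin{definition}
Fix a target set of arms $S\subset[n]$. We call $\Alg$ \emph{$\delta$-correct for $S$} if, for each $\pi\in\bS_n$, on the instance $\pi(\nu)$ it stops and outputs $\pi(S)$ with probability at least $1-\delta$. Two arms are \emph{rivals} if exactly one of them belongs to $S$.
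\end{definition}

Best-arm identification ($\MAB$) is the case $S=\{1\}$, in which every other arm is a rival of arm $1$. Top-$k$ identification ($\TopK$) is the case $S=[k]$. Correctness is required only on permutations of $\nu$. In all our lower bounds $\pi$ is uniformly random, and we abbreviate $\E_{\pi\sim\bS_n}\Pr_{\pi(\nu),\Alg}$ to $\Pr$, with $\E$ the corresponding expectation.

For probability measures $Q\ll P$, the R\'enyi divergence of order two is
\[
D_2(Q,P):=\log\int\Big(\frac{dQ}{dP}\Big)^2dP\ \ge\ 0 .
\]
Likelihood ratios of independent samples multiply, so $D_2(Q^{\otimes t},P^{\otimes t})=tD_2(Q,P)$. A one-parameter exponential family consists of probability densities $p_\theta(x)=e^{\theta x-A(\theta)}$, $\theta\in\Theta$, with respect to a common base measure. We write $\kl(\theta,\theta'):=\KL(p_\theta,p_{\theta'})$.

\section{Statements of Lower Bound Results}\label{sec:statements}

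We first state the result to be reproved. The case $m=n$ is the main theorem of \cite{SJR17} (Theorem 5, in Appendix D of the arXiv version, whose numbering we follow). The case of general $m$ is their Corollary 1.

\begin{theorem}[Simchowitz, Jamieson and Recht]\label{thm:sjr}
Let the arms $\nu_j=p_{\theta_j}$ belong to a one-parameter exponential family, with $\theta_j\ne\theta_1$ and $[\theta_j,2\theta_1-\theta_j]\subset\Theta$ for all $j\ge2$. For $2\le m\le n$, let $\DeltaEff(m)^2$ be the $(m-1)$-th smallest of the numbers
\[
d_j:=\kl(\theta_1,\theta_j)+\kl(2\theta_1-\theta_j,\theta_j),\qquad j=2,\dots,n .
\]
If $\Alg$ is $\delta$-correct for $\{1\}$, then for every $\alpha>0$,
\begin{equation}\label{eq:sjr}
\Pr\Big[N_{\pi(1)}(T)>\frac{\log(m/\alpha)}{\DeltaEff(m)^{2}}\Big]\ \ge\ \sup_{\kappa\in[0,1]}\frac12\big(1-e^{-\alpha\kappa(1-\kappa)}\big)(1-2\kappa)-\delta .
\end{equation}
\end{theorem}

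\subsection{A Lower Bound for General Distributions}

We obtain Theorem~\ref{thm:sjr} by substituting into the following inequality.

\begin{theorem}[Lower Bound from Rivals]\label{thm:main}
Let $\nu$ be any instance, and let $\Alg$ be $\delta$-correct for $S$. Fix an arm $i$, and let $J$ be any set of rivals $j$ of $i$ with $D_2(\nu_i,\nu_j)<\infty$. Then for every $\tau\ge0$,
\begin{equation}\label{eq:main}
\Pr\big[N_{\pi(i)}(T)>\tau\big]\ \ge\ \frac12\cdot\frac{H}{H+2}-\delta,
\qquad\text{where}\quad H:=\sum_{j\in J}e^{-\tau D_2(\nu_i,\nu_j)} .
\end{equation}
\end{theorem}

One can read $H$ as the effective number of rivals whose first $\tau$ samples could pass for samples of arm $i$. Each rival contributes at its own rate. This gives an explicit form to the instance-dependent union bound described informally in \cite{SJR17}.

\subsection{Instance-Specific Lower Bounds for Gaussian $\MAB$ and $\TopK$}

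Since $S$ and $i$ are arbitrary in Theorem~\ref{thm:main}, no reduction from $\TopK$ to $\MAB$ is needed.

\begin{corollary}\label{cor:gauss}
Let $\nu_j=\calN(\mu_j,1)$ with $\mu_1\ge\dots\ge\mu_k>\mu_{k+1}\ge\dots\ge\mu_n$, and let $\Alg$ be $\delta$-correct for $[k]$ with $\delta\le1/16$. Then
\[
\E\big[N_{\pi(i)}(T)\big]\ \ge\ \frac{3}{80}\cdot
\begin{cases}
\max_{m>k}\,(\mu_i-\mu_m)^{-2}\log(m-k+1), & i\le k,\\[2pt]
\max_{m\le k}\,(\mu_i-\mu_m)^{-2}\log(k-m+2), & i>k.
\end{cases}
\]
\end{corollary}

For fixed $\delta$ these are Propositions 2 and 3 of \cite{SJR17}. As printed, those propositions have an additional factor $1/\delta$ inside the logarithm. That factor is absent from Theorem~\ref{thm:sjr}, and Appendix~\ref{app:delta} shows that it cannot hold uniformly in $\delta$ for algorithms that are correct only on permutations of $\nu$. The same appendix recovers it for algorithms that are correct on all Gaussian instances.

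\subsection{Comparison with Simchowitz et al.\ \cite{SJR17} and Chen et al.\ \cite{CLQ17}}

The proof in \cite{SJR17} symmetrizes the algorithm and then builds a simulator that selects a competitor from the data. The selection uses randomized events, called censored tiltings, under which the competitor's early samples approximately follow the best arm's law. A conditional version of Le Cam's method, a sufficiency argument and a choice of truncation levels control the approximation. Passing to $\TopK$ takes a further reduction.

We keep two ideas from that paper: treating the first $t$ samples of an arm separately from the later ones, and comparing instances that differ by a transposition. Lemma~\ref{lem:swap} below is a pointwise form of their two-arm swap (their Proposition 5). The new step is to combine this pointwise form with Lemma~\ref{lem:average}. No competitor is ever selected, so there is no conditional law to approximate.

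Chen, Li and Qiao \cite[Lemma 3.3]{CLQ17} independently proved the Gaussian bound in expectation, with unspecified constants. They use the pigeonhole principle to find $n^{0.1}$ arms with nearly equal means and convert the algorithm into one for that subinstance. They convert it again into one for exactly equal means, and then apply the bandit change-of-measure lemma. That route discards most of the arms, and it does not yield \eqref{eq:sjr}. We know of no other proof of the bound for distinct arms.

The two-hypothesis form of the simulator has been adapted to other identification problems in \cite{KJ20,MJTN20}, and reformulated without algorithmic reductions in \cite{AKG22}. Symmetry between two identical arms also underlies the relative regret bound of \cite{GMS19}. Instances with two best arms appear in the recent proofs of the gap-entropy conjecture \cite{AKL26,YZZ26}. Those proofs count pulls of suboptimal arms, for algorithms that are correct on a whole Gaussian class.

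\section{Lower Bounds via Swapping}\label{sec:swap}

This section proves Theorem~\ref{thm:main}. Fix $\nu$, $S$, $\Alg$, an arm $i$, and an integer $t\ge0$. We call the first $t$ samples of an arm its \emph{head} and the later samples its \emph{tail}.

\subsection{Swapping Two Arms}

Given deterministic heads $x=(x_1,\dots,x_n)\in(\R^t)^n$, draw $\pi$ uniformly and run $\Alg$ as follows. For each arm $\ell$, position $\pi(\ell)$ returns the entries of $x_\ell$ in order, followed by independent samples from $\nu_\ell$. The run \emph{wins} if it stops, outputs $\pi(S)$, and has pulled position $\pi(i)$ at most $t$ times. Let $F(x)$ be the probability of winning, taken over $\pi$, the tails and the seed.

\begin{lemma}[Swap]\label{lem:swap}
Let $j$ be a rival of $i$, and let $x^{ij}$ be $x$ with the heads $x_i$ and $x_j$ exchanged. Then $F(x)+F(x^{ij})\le1$ for every $x$.
\end{lemma}

\begin{proof}
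Let $\pi'$ be $\pi$ with the values $a=\pi(i)$ and $b=\pi(j)$ exchanged, so that $\pi'$ is also uniform. Run $\Alg$ once with $(x,\pi)$ and once with $(x^{ij},\pi')$, using the same seed and the same tail for each arm. Every position shows the same head in both runs, and every position other than $a$ and $b$ shows the same tail. The runs therefore agree up to and including the first request for a $(t+1)$-th sample from $a$ or from $b$.

If that request is for $a=\pi(i)$, the first run does not win. If it is for $b=\pi'(i)$, the second run does not win. If there is no such request, the runs are identical, and they cannot both be correct because $\pi(S)\ne\pi'(S)$. In every case at most one run wins. Now take expectations.
\end{proof}

\subsection{Averaging over One Rival at a Time}

The second lemma does not mention bandits. Its ingredients are standard: the Doob martingale of a function of independent variables, the Cauchy--Schwarz change of measure, and the recursion familiar from the convergence analysis of gradient descent.

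\begin{lemma}[Averaging]\label{lem:average}
Let $Q,P_1,\dots,P_r$ be probability measures on a space $\mathcal X$, with $M_j:=e^{D_2(Q,P_j)}<\infty$. Let $f:\mathcal X^r\to[0,1]$ be measurable, and suppose that $\int f\,dQ(x_j)\le1/2$ for every $j$ and all values of the other coordinates. Then
\[
\int f\,d(P_1\otimes\dots\otimes P_r)\ \le\ \frac12+\frac{1}{2+\sum_{j=1}^r 1/M_j}.
\]
\end{lemma}

\begin{proof}
Let $f_j(x_1,\dots,x_j)$ be $f$ with the later coordinates integrated out under $P_{j+1},\dots,P_r$, and put $\varepsilon_j:=\sup f_j-\frac12$. Then $\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_r\le\frac12$. The integral to be bounded is $\frac12+\varepsilon_0$, so we may assume $\varepsilon_0>0$.

Fix $x_1,\dots,x_{j-1}$ and regard $g:=\frac12+\varepsilon_j-f_j$ as a function of $x_j$. It takes values in $[0,1]$, and $\int g\,dQ\ge\varepsilon_j$ by the hypothesis and Fubini's theorem. By Cauchy--Schwarz and $g^2\le g$,
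\[
\varepsilon_j^2\ \le\ \Big(\int g\,\frac{dQ}{dP_j}\,dP_j\Big)^2\ \le\ M_j\int g\,dP_j\ =\ M_j\Big(\frac12+\varepsilon_j-f_{j-1}(x_1,\dots,x_{j-1})\Big).
\]
Taking the infimum over $x_1,\dots,x_{j-1}$ gives $\varepsilon_j^2\le M_j(\varepsilon_j-\varepsilon_{j-1})$. Hence
\[
\frac1{\varepsilon_{j-1}}-\frac1{\varepsilon_j}\ \ge\ \frac{\varepsilon_j-\varepsilon_{j-1}}{\varepsilon_j^2}\ \ge\ \frac1{M_j}.
\]
Summing over $j$ and using $1/\varepsilon_r\ge2$, we obtain $1/\varepsilon_0\ge2+\sum_j1/M_j$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:main} from Lemmas~\ref{lem:swap} and~\ref{lem:average}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t=\lfloor\tau\rfloor$. Let $P_\ell=\nu_\ell^{\otimes t}$ be the true law of the head of arm $\ell$, and let $Q=P_i$. Define $f((x_j)_{j\in J})$ by integrating $F$ over each $x_\ell$ with $\ell\notin J$, including $x_i$, under $P_\ell$.

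Let $j\in J$. Exchanging $x_i$ and $x_j$ preserves $Q\otimes Q$, so Lemma~\ref{lem:swap} gives $\iint F\,dQ(x_i)\,dQ(x_j)\le1/2$ for all values of the other heads. Thus $f$ satisfies the hypothesis of Lemma~\ref{lem:average}, with $M_j=e^{tD_2(\nu_i,\nu_j)}$ and $\sum_{j\in J}1/M_j\ge H$. When the heads are drawn independently from their true laws, the run is an ordinary run on $\pi(\nu)$. Such a run therefore wins with probability at most $\frac12+\frac1{2+H}$. A run with $N_{\pi(i)}(T)\le\tau$ either wins or fails to output $\pi(S)$, so
\[
\Pr\big[N_{\pi(i)}(T)\le\tau\big]\ \le\ \frac12+\frac1{2+H}+\delta ,
\]
which is \eqref{eq:main}.
\end{proof}

\section{Applying the Bound to Exponential Families}

\subsection{Proving Theorem~\ref{thm:sjr} from Theorem~\ref{thm:main}}\label{sec:expfam}

It remains to compare the divergences and the constants in the two statements.

\begin{proof}[Proof of Theorem~\ref{thm:sjr}]
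\textbf{Step 1: Divergences.} Fix $j\ge2$, and let $p,q,w$ be the densities with parameters $\theta_1$, $\theta_j$ and $2\theta_1-\theta_j$. Then $p^2/q$ is a constant multiple of $w$, and integrating shows that the constant is $e^{D_2(\nu_1,\nu_j)}$. Equivalently, $\log(w/q)=D_2(\nu_1,\nu_j)+2\log(w/p)$. Integrating against $w$ gives
\[
d_j\ \ge\ \KL(w,q)\ =\ D_2(\nu_1,\nu_j)+2\KL(w,p)\ \ge\ D_2(\nu_1,\nu_j).
\]

\textbf{Step 2: Constants.} Let $\tau=\DeltaEff(m)^{-2}\log(m/\alpha)$.\footnote{If $\DeltaEff(m)=\infty$, then $\tau=0$, and Lemma~\ref{lem:swap} with $t=0$ already bounds the left side of \eqref{eq:sjr} below by $\frac12-\delta$.} If $\alpha>m$, then $\tau<0$ and \eqref{eq:sjr} is trivial. Otherwise, apply Theorem~\ref{thm:main} with $i=1$ and with $J$ the $m-1$ arms of smallest $d_j$. By Step 1,
\[
H\ \ge\ (m-1)\frac{\alpha}{m}\ \ge\ \max\Big\{\frac\alpha2,\ \alpha-1\Big\}.
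\]
Given $\kappa\in[0,1]$, put $u=1-e^{-\alpha\kappa(1-\kappa)}$. We must show that $u(1-2\kappa)\le H/(H+2)$. Since $0\le u\le\alpha\kappa$, we have $u(1-2\kappa)\le u(1-2u/\alpha)$. Maximizing this quadratic over $u\in[0,1]$ gives
\[
u(1-2\kappa)\ \le\
\begin{cases}
\dfrac\alpha8\ \le\ \dfrac{\alpha/2}{\alpha/2+2}, & \alpha\le4,\\[10pt]
1-\dfrac2\alpha\ \le\ \dfrac{\alpha-1}{(\alpha-1)+2}, & \alpha>4.
\end{cases}
\]
Both bounds are at most $H/(H+2)$, because $h\mapsto h/(h+2)$ is increasing.
\end{proof}

\begin{remark}
The final calculation in \cite{SJR17} arrives at $\kl(\theta_1,\theta_j)+\kl(\theta_1,2\theta_1-\theta_j)$, which differs from the $d_j$ in their statement. This quantity equals $D_2(\nu_1,\nu_j)$, as one sees by integrating $\log(p/q)+\log(p/w)=D_2(\nu_1,\nu_j)$ against $p$. Step 2 therefore proves the theorem under either definition of $d_j$.
\end{remark}

\subsection{Gaussian Rewards}\label{sec:gauss}

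\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Here $D_2(\nu_i,\nu_j)=(\mu_i-\mu_j)^2$. Take $J=\{k+1,\dots,m\}$ if $i\le k$, and $J=\{m,\dots,k\}$ if $i>k$. In both cases $|\mu_i-\mu_j|\le|\mu_i-\mu_m|$ for $j\in J$. For $\tau=(\mu_i-\mu_m)^{-2}\log(|J|+1)$ we thus have $H\ge|J|/(|J|+1)\ge\frac12$. Theorem~\ref{thm:main} gives $\Pr[N_{\pi(i)}(T)>\tau]\ge\frac1{10}-\frac1{16}=\frac3{80}$, and Markov's inequality finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The logarithmic cost of separating one arm from many rivals follows from a statement about two arms, provided that the statement holds for all values of the other arms' early samples. The algorithm's adaptivity enters only through Lemma~\ref{lem:swap}, and the reward distributions enter only through one second moment per rival. The only property of the objective that we used is that exchanging two rivals changes the correct answer. For this reason a single argument covers best-arm identification, top-$k$ identification, and the identification of any other fixed set of arms.

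\appendix

\section{Lower Bounds for Suboptimal Arms}\label{app:perm}

Theorem 1 of \cite{SJR17} bounds the number of pulls of each suboptimal arm. Their two-point argument can also be run through Lemma~\ref{lem:swap}. We use the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy09}: any two probability measures satisfy $\int\min(dP,dP')\ge\frac12e^{-\KL(P,P')}$.

\begin{proposition}[\cite{SJR17}]
Let $\Alg$ be $\delta$-correct for $\{1\}$. Let $\nu_i\ne\nu_1$, and put $\tau_i=1/(\KL(\nu_1,\nu_i)+\KL(\nu_i,\nu_1))$. Then for every $\eta\in(0,1/4]$,
\[
\Pr\Big[N_{\pi(i)}(T)>\tau_i\log\frac1{4\eta}\Big]\ \ge\ \eta-\delta .
\]
\end{proposition}

\begin{proof}
Define $F$ for arm $i$ with $t=\lfloor\tau_i\log\frac1{4\eta}\rfloor$, and let $G=1-F$. Let $P$ be the true law of the heads $x$, and let $P'$ be the law of $x^{i1}$, so that $\KL(P,P')\le\log\frac1{4\eta}$. Lemma~\ref{lem:swap} says that $G(x)+G(x^{i1})\ge1$. Hence
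\[
2\int G\,dP=\int G(x)\,dP(x)+\int G(x^{i1})\,dP'(x)\ \ge\ \int\min(dP,dP')\ \ge\ 2\eta .
\]
Finally, $\int G\,dP\le\Pr[N_{\pi(i)}(T)>t]+\delta$.
\end{proof}

Their bound on $\E[T]$ follows by applying Markov's inequality and summing over $i$.

\section{The Dependence on $\delta$ in Corollary~\ref{cor:gauss}}\label{app:delta}

When the instance is known up to a permutation, a learner can gain confidence by sampling only the arm that it believes to be worse. The example below is the bounded-regret idea of Lai and Robbins \cite{LR84} (see also \cite{BPR13}), with the roles of the two arms reversed.

\begin{proposition}
Let $\nu=(\calN(1,1),\calN(-1,1))$. For every $\delta\in(0,1)$, there is an algorithm that is $\delta$-correct for $\{1\}$ and has $\E[N_{\pi(1)}(T)]<3$.
\end{proposition}

\begin{proof}
After $s$ pulls, let $Z_s$ be the sum of the samples from position $1$ minus the sum of those from position $2$. Pull position $2$ if $Z_s\ge0$, and position $1$ otherwise. Stop once $|Z_s|\ge\frac12\log(1/\delta)$. Output position $1$ if $Z_s>0$, and position $2$ otherwise.

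Let $W_s=Z_s$ if $\pi(1)=1$, and $W_s=-Z_s$ otherwise. Whichever positions are pulled, $W_s$ is a random walk with independent $\calN(1,1)$ increments, so the algorithm stops almost surely. An error requires the nonnegative mean-one martingale $e^{-2W_s}$ to reach $1/\delta$. By the maximal inequality, this has probability at most $\delta$. The best arm is pulled at step $s+1$ only if $W_s\le0$. Its expected number of pulls is therefore at most $\sum_{s\ge0}\Pr[W_s\le0]\le\sum_{s\ge0}e^{-s/2}<3$.
\end{proof}

A term $\log(1/\delta)$ thus requires a stronger hypothesis. Suppose that on \emph{every} unit-variance Gaussian instance, $\Alg$ stops almost surely and returns a set of $k$ largest means with probability at least $1-\delta$, where $\delta\le1/16$. Lemma 1 of \cite{KCG16} states that for two such instances $\lambda,\lambda'$ and any event $B$ determined by the run,
\[
\sum_a\E_\lambda[N_a(T)]\,\KL(\lambda_a,\lambda'_a)\ \ge\ \KL\big(\mathrm{Ber}(\Pr_\lambda[B]),\mathrm{Ber}(\Pr_{\lambda'}[B])\big).
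\]
Let $m$ be any rival of $i$. Take $\lambda=\pi(\nu)$ and $B=\{\widehat S=\pi([k])\}$, and obtain $\lambda'$ by moving $\mu_i$ a distance $\gamma>0$ past $\mu_m$. Then $\Pr_\lambda[B]\ge1-\delta$ and $\Pr_{\lambda'}[B]\le\delta$. Letting $\gamma\to0$ and averaging over $\pi$ gives
\[
\E\big[N_{\pi(i)}(T)\big]\ \ge\ \frac{2(1-2\delta)}{(\mu_i-\mu_m)^2}\log\frac{1-\delta}{\delta}\ \ge\ \frac{\log(1/\delta)}{(\mu_i-\mu_m)^2}.
\]
Averaging this bound with Corollary~\ref{cor:gauss} puts the factor $1/\delta$ inside each logarithm, with constant $3/160$. Under the stronger hypothesis, this is the form printed in Propositions 2 and 3 of \cite{SJR17}.

\end{document}
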